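# A SEQUENTIAL DESIGN PROBLEM IN WHICH EVERY COMPUTABLE TEST WITH SMALL ERRORS IS INADMISSIBLE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** An experimenter who selects each experiment in the light of earlier results needs a rule for doing so. Two modest demands may be made of this rule. It should be possible to carry it out, so that some finite calculation says what to do next. It should also be admissible, so that no other rule is as good under every state of nature and better under some.

For two simple hypotheses and one experiment, the optimal tests have a simple explicit form [17]. Nothing comparable is available for the general design problem. Chernoff [3] took the state of the two-armed bandit problem as a sign that optimal rules would be hard to describe. He gave instead a procedure which is asymptotically optimal as the cost $c$ of an observation tends to zero, and later work has refined this approximation (see [6], [7] and [12]). One might suppose that the obstacle to an exact solution is only one of labor. At the least, it should be possible to obtain *some* reasonable admissible rule, by choosing a convenient prior and solving the Bayes problem.

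In this paper we show that the two demands can be incompatible. We construct one testing problem with two experiments, finitely many states of nature and outcomes, positive rational probabilities, and unit loss for a wrong decision. It satisfies the assumptions of Chernoff's theorems, and there is a constant $\alpha_0>0$ with the following property (Theorem 4).

*For every sufficiently small $c$, each computable procedure whose error probabilities are all below $\alpha_0$ is inadmissible. In fact another computable procedure has smaller risk under every state of nature.*

Thus for small $c$ no minimax procedure is computable, and neither is any admissible procedure which is as good as Chernoff's. Randomization does not help, nor does any choice of prior.

The choice of experiments is responsible for this. In a finite problem with one experiment and rational data, computable admissible tests with errors $O(-c\log c)$ always exist (Theorem 1). Even there, the Bayes tests for a particular rational prior may all fail to be computable (Theorem 2). The same is true of the optimal strategies in a certain discounted two-armed bandit problem with one known arm and many-valued rewards.

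The closest earlier results concern other decision problems. Rabin [13] and Nachbar and Zame [11] found games in which optimal play is not computable, and the use of recursively inseparable sets for such a purpose is taken from that literature. Madani, Hanks and Condon [9] proved undecidability results for partially observed Markov decision processes, where the hidden state moves. For controlled Markov chains with a fixed unknown parameter, approximation algorithms are given in [14] and [4], and an undecidable exact threshold problem in [18]. Leshem [8] studies computability for sequential tests concerning countable sets of real numbers. Here the parameter is fixed and has finitely many values, every experiment is always available, and the conclusion covers all admissible procedures with small errors at once.

Our examples are large and artificial, and the improvements in risk may be minute. They do not detract from approximate solutions. They show that a general theory cannot replace approximate solutions by exact ones that can be carried out.

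**2. Preliminaries involving Bayes procedures and counter machines.** In a *finite problem* there are $s$ states of nature, divided into sets $\omega_1$ and $\omega_2$ corresponding to hypotheses $H_1$ and $H_2$. There are finitely many experiments, each of which has finitely many outcomes and may be replicated independently. The probabilities $f(x,\theta,E)$ are positive rational numbers, and under each experiment distinct states give distinct distributions. The risk of a procedure is

$$R(\theta)=\alpha(\theta)+c\,\mathcal E_\theta(N),$$

where $\alpha(\theta)$ is the probability of error, $N$ is the sample size, and $0<c\le 1/4$. We consider only procedures whose risks are all finite. By Theorem 1 of [3], there are procedures with $R(\theta)=O(-c\log c)$ for all $\theta$.

A procedure assigns, to each history of experiments and outcomes, probabilities of accepting $H_1$, of accepting $H_2$, and of performing each experiment. A history is *possible* if the procedure produces it with positive probability. This does not depend on $\theta$. The procedure is *computable* if an algorithm, given a possible history, calculates the probabilities of the actions to any required accuracy. We use only the consequence that one can then find an action which has positive probability.

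For a nonnegative vector $w=(w_\theta)$ of weights, put $W_i=\sum_{\theta\in\omega_i}w_\theta$ and $|w|=W_1+W_2$. Vectors are multiplied coordinatewise, and $f_x$ denotes the vector of probabilities of an outcome $x$. Let $V(w)$ be the infimum of $\sum w_\theta R(\theta)$ over all procedures. It is concave, nondecreasing and homogeneous of degree one. We use the standard facts of dynamic programming ([1], [16]). First,

$$V(w)=\min\{W_2,\;W_1,\;\min_E Q(w,E)\},\qquad Q(w,E)=c|w|+\sum_xV(wf_x).\tag{2.1}$$

The three terms correspond to accepting $H_1$, accepting $H_2$, and sampling. The *current weights* after a history are the prior times the likelihood. After every possible history, a Bayes procedure uses only actions which attain the minimum in (2.1) at the current weights. Conversely, for a positive prior, a procedure which does so is Bayes, and hence admissible.

By Markov's inequality, truncation at $n$ observations raises $V(w)$ by at most $|w|/(cn)$. So for rational $c$ and $w$, the number $V(w)$ can be calculated to any accuracy. It also follows from (2.1) that

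$$V(w)=W_i\quad\text{if}\quad W_i\le c|w|.\tag{2.2}$$

A *counter machine* has counters $x_1,x_2,\dots$ and finitely many instructions. An instruction is either "add 1 to $x_i$ and go to $q'$," or the test "if $x_i>0$, subtract 1 and go to $q'$; otherwise go to $q''$," or one of two halting instructions $h_1,h_2$. The input $m$ is placed in $x_1$, and the other counters start at zero. Let $A_j$ be the set of inputs which lead to $h_j$. We need the following classical fact (combine [15], Section 7.7, with [10], Chapter 14).

*There is a machine with two counters for which $A_1$ and $A_2$ cannot be separated. That is, no algorithm terminates on every input and answers $j$ on every input in $A_j$, $j=1,2$.*

Fix such a machine. By alternating between two copies of a program, we may always suppose that no instruction leads directly to itself.

We describe the machine by vector additions, as is usual in the theory of Petri nets. Introduce a *place* for each instruction, an additional *check place* for each test, and two loading places $\ell,\ell'$. A *position* $n$ is an integer vector with one coordinate for each place and each counter. A *move* $q\to q'$ is a vector which has $-1$ at the place $q$ and $+1$ at a different place $q'$, and which may also change counters. The moves are as follows.

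* An addition gives the move $q\to q'$, which adds 1 to $x_i$.
* A test gives the move $q\to q'$, which subtracts 1 from $x_i$. It also gives a move from $q$ to its check place, and a move from the check place to $q''$.
* The loading moves are $\ell\to\ell'$, which adds 1 to $x_1$, and $\ell'\to\ell$.
* The *starting move* leads from $\ell$ to the first instruction.

The initial position $n_0$ has 1 at $\ell$ and 0 elsewhere. A position is *consistent* if one place has coordinate 1 (is *occupied*), all other places have coordinate 0, and, when the occupied place is a check place, the counter it checks is zero. A position is *proper* if it is consistent and no counter is negative.

A move out of an unoccupied place creates a coordinate $-1$. From a proper position at a nonhalting instruction or a check place, exactly one move leads to a proper position, and this move follows the computation.

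**3. The special case of one experiment.** Here only the time of stopping and the decision have to be chosen. We first show that admissibility and computability do not conflict.

THEOREM 1: *In a finite problem with one experiment and rational $c$, every nonempty open set of priors contains a positive prior whose Bayes procedure is unique and computable. Consequently there are computable admissible procedures with $\alpha(\theta)=O(-c\log c)$ for all $\theta$.*

PROOF: Call a positive vector $w$ *tied* if two of the three terms in (2.1) attain the minimum. Accepting $H_i$ at once has risk zero exactly on $\omega_i$, while a procedure which begins by sampling has positive risk everywhere. So at a tied $w$ there are Bayes procedures with different risk vectors. Both vectors are supergradients of $V$, and $V$ is not differentiable at $w$. Since $V$ is concave, the tied vectors have measure zero. Hence, for each history, almost every positive initial vector gives current weights which are not tied.

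Enumerate the histories, and take a nondegenerate closed rational box of positive vectors whose normalizations lie in the given open set. For each history in turn, search for a nondegenerate closed rational sub-box of the last box on which one action is strictly best after that history. By monotonicity, each term of (2.1) lies between its values at two opposite corners of the sub-box, and these can be approximated. The search therefore succeeds, with a small box around an untied point.

The actions so recorded define a computable procedure. It is the unique Bayes procedure for any point common to all the boxes. For the last assertion, use the open set where every prior probability exceeds $1/(2s)$. Then $\alpha(\theta)$ is at most $2s$ times the Bayes risk. ∎

We now show that the prior in Theorem 1 cannot be prescribed. We shall let moves be outcomes of the experiment, so that the current weights record a position, and make sampling unprofitable at inconsistent positions. Negative counters need separate treatment. For this section only, we enlarge the system of moves in four steps.

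1. Add a counter $x_3$. After each subtraction from $x_i$ in the original program, insert a loop which transfers $x_i$ to $x_3$, followed by a loop which transfers it back. This does not change $A_1$ or $A_2$. Every subtraction from a counter now enters, or occurs in, a loop which never increases that counter and can be left only by checking that it is zero. Thus, as long as the moves of this program pass through consistent positions, a negative counter stays negative.

2. Add a place $h'$, two copies of a move $h_1\to h'$, and a move $h'\to h_1$. These three moves and the moves of the program are the *machine moves*. The place $h'$ and the places of the program are the *machine places*.

3. Add counters $x_4,x_5$. Each machine move adds 0, 1 or 2 to $x_4$, so that $x_1+\dots+x_4$ increases by exactly one. The move $\ell\to\ell'$ adds 1 to $x_5$, which is otherwise unchanged. Replace the starting move by two moves passing through a new place, the *gate*.

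4. Add an *audit*, which may be entered by one move from any machine place. It counts $x_1,\dots,x_4$ down to zero in turn, using two alternating tests for each counter, and finishes at a new place, the *end*. Consider a consistent position at a machine place. If no counter is negative, exactly one path of consistent positions enters the audit at once and reaches the end, and it has $x_1+\dots+x_4+9$ moves. If a counter is negative there is no such path.

Let $T$ be the number of moves, and let $\beta$ be rational with $0<\beta\le1/(128T)$. We consider positions obtained from $n_0$ by adding arbitrary moves. Write $X_q=2^{n_q}$ for a place $q$, and $x(q)$ for the counter checked at a check place $q$. Define

$$r(n)=(X_\ell-1)+(X_{\ell'}-1)+(X_{\rm end}-1)-(X_{\rm gate}-1)\frac{\beta^{x_5+10}}{1-\beta^2},$$

$$\Pi(n)=\sum_q(X_q-1)^2(X_q-2)^2+\sum_{q\ {\rm check}}(X_q-1)^2(2^{x(q)}-1)^2,$$

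and $g=r-128\,\Pi$. Expanding, we may write

$$g(n)=\sum_{j=1}^k a_jF_j(n),\qquad F_j(n_0)=1,\qquad F_j(n+d)=z_{jd}F_j(n)\tag{3.1}$$

for every move $d$. Here $a_j$ and $z_{jd}$ are rational and $0<z_{jd}\le64$. After collecting terms, the $k$ vectors $(z_{jd})_d$ are distinct. Put $\lambda_j=\beta\sum_dz_{jd}$, so that $\lambda_j\le64\beta T\le1/2$.

LEMMA 1: *Suppose that $G$ is bounded by a constant multiple of $\sum_jF_j$, and that*

$$G(n)=\max\{0,D(n)\},\qquad D(n)=g(n)+\beta\sum_dG(n+d).\tag{3.2}$$

*Then $D>0$ at the consistent positions where $\ell$ or $\ell'$ is occupied. At the gate, after the input $m$ has been loaded, $D$ is positive if $m\in A_1$, negative if $m\in A_2$, and zero otherwise.*

PROOF: When (3.2) is iterated $l$ times, the remainder is at most a constant times $\sum_j\lambda_j^lF_j(n)$, which tends to zero.

Let $n$ be an inconsistent position obtained by one move from a consistent one. Either a place has coordinate $-1$, or an occupied check place has a nonzero counter. In both cases $\Pi(n)\ge1/4$. After $l$ further moves every $X_q$ is at most $2^{l+2}$, so that $|r|\le2^{l+4}$. Since $g\le|r|$ everywhere, iteration gives

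$$D(n)\le-32+\sum_{l\ge0}(\beta T)^l2^{l+4}\le0.$$

Thus $G(n)=0$. At a consistent position $\Pi=0$, and therefore $D$ equals $r$ plus $\beta$ times the sum of $G$ over the consistent successors. This proves the first assertion, since $r=1$ at $\ell$ and $\ell'$.

At consistent positions beyond the gate, $r$ is 1 at the end and 0 elsewhere. Hence $G$ there is the sum of $\beta^{\rm length}$ over all consistent paths to the end. Start at the first instruction with input $m$. Let $\nu_l$ be the number of consistent paths of $l$ machine moves which finish with no negative counter. By steps 3 and 4, each extends through the audit in exactly one way, with $m+l+9$ further moves. Consequently, at the gate,

$$D=\beta^{m+10}\sum_{l\ge0}(\nu_l-1)\beta^{2l}.$$

By step 1 the paths counted by $\nu_l$ are proper throughout, so $\nu_l=1$ as long as the machine is running. After it reaches $h_1$ we have $\nu_l\ge2$, and after it reaches $h_2$ we have $\nu_l=0$. ∎

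THEOREM 2: *For each rational $c\in(0,1/4]$ there are a finite problem with one experiment and a rational prior for which no Bayes procedure is computable. In this problem, no algorithm decides for every rational prior whether the Bayes risk is less than the risk of the best immediate decision.*

PROOF: Let $\eta=c^2/4$ and $p=c+\eta$. Choose $\beta$ so that every $\lambda_j<\eta/2$, and then a rational $\epsilon>0$ so that every $|\epsilon a_j|<\eta/2$. The numbers $e_j=\eta-p\lambda_j-\epsilon a_j$ lie in $(0,2\eta)$.

The states are the pairs $(j,i)$ with $1\le j\le k$ and $i=1,2$, where $(j,i)\in\omega_i$. The outcomes are the moves and two signals, 1 and 2. Under $(j,i)$ the move $d$ has probability $\beta z_{jd}$, the signal $3-i$ has probability $e_j$, and the signal $i$ has the remaining probability, which exceeds $1/2$. Distinct states give distinct distributions. The prior gives $(1-p)/k$ to each $(j,1)$ and $p/k$ to each $(j,2)$.

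After moves leading to $n$, the current weights are proportional to the vector $w(n)$ with coordinates $(1-p)F_j(n)$ and $pF_j(n)$. Write $F=\sum_jF_j$. Stopping at $w(n)$ costs $pF(n)$. After either signal, the hypothesis it opposes has weight at most $2\eta F(n)=c^2F(n)/2$, and the total weight is at least $cF(n)/2$. So (2.2) applies, and

$$Q(w(n),E)=cF(n)+\sum_je_jF_j(n)+\beta\sum_dV(w(n+d)).$$

Put $\epsilon G(n)=pF(n)-V(w(n))$ and $\epsilon D(n)=pF(n)-Q(w(n),E)$. Since $p-c-e_j-p\lambda_j=\epsilon a_j$, these functions satisfy the hypotheses of Lemma 1.

A Bayes procedure therefore continues throughout the loading. The history consisting of $m$ loading cycles and the move to the gate is possible for every $m$. After it, the procedure must continue if $m\in A_1$ and must stop if $m\in A_2$. If it were computable it would separate these sets. Finally, the posterior after this history is rational, and sampling is strictly better than stopping there exactly when $m\in A_1$. An algorithm for deciding this would also separate the sets. ∎

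The same lemma applies to a discounted form of the bandit problem with one known arm, studied for Bernoulli rewards in [2].

COROLLARY: *For each rational discount factor $\gamma\in(0,1)$ there is a two-armed bandit problem with no computable optimal strategy. One arm always pays zero. The other pays independent rewards from one of finitely many equally likely distributions, each with finitely many rational values and rational probabilities.*

PROOF: Choose $\beta$ so that every $\lambda_j<\gamma$, and define rational numbers $\mu_j$ by

$$\mu_j+(\gamma-\lambda_j)\max(\mu_j,0)/(1-\gamma)=a_j.$$

Label the moves by distinct rational rewards. The $j$th distribution gives probability $\beta z_{jd}/\gamma$ to the label of $d$. It divides the remaining probability equally between two values, chosen so that its mean is $\mu_j$ and so that neither value is used elsewhere. Observing one of these reveals $j$, after which the optimal return is $\max(\mu_j,0)/(1-\gamma)$.

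Let $G(n)$ be the optimal return for the weights $F_j(n)$, and $D(n)$ the best return when the unknown arm is used first. Then $G=\max\{\gamma G,D\}=\max\{0,D\}$, and (3.2) holds. The unknown arm must be used when $D>0$ and must not be used when $D<0$. The argument ends as before. ∎

**4. Formal description of the problem with two experiments.** The example of Section 3 depends on an exact balance between cost and gain, and Theorem 1 shows that a change of prior can destroy it. With two experiments we can arrange a balance which depends on neither the prior nor the cost.

The two experiments will differ only in how they divide one rare event, the starting move, into two outcomes. These outcomes attach to the weights a *tag* $t$, which is 1 or 3 under $E_1$ and 0 or 2 under $E_2$. While the subsequent outcomes follow the computation, the tag is carried along. Any other outcome either makes it optimal to stop, or belongs to a family which spreads the tag so widely that its original value does not matter. The tag is useful only if the machine halts.

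Return to the two-counter machine and the moves of Section 2. Add one new place, and *exit moves* $d_1,d_2$ leading to it from $h_1,h_2$. Denote the starting move by $d_0$. For a position $n$, let $y_i$ be the sum of its coordinates at the places which check $x_i$.

The set $\omega_1$ has one state for each coordinate $q$ of a position. It also has four *tag states*, two with sign $+$ and two with sign $-$. The set $\omega_2$ has four states. With $s$ the total number of states, put

$$K=100s,\qquad M=K^4,\qquad B=8M,\qquad J=40K^6,\qquad \tau=1+K+K^{-1}.$$

For a position or move $n$ and an integer $t$, define the vector $\chi(n,t)$ as follows. At the state belonging to the coordinate $q$ it is $B^{-3n_q}$. At a tag state of sign $\pm$ it is $K^{\pm t}$. At the four states of $\omega_2$ it is

$$B^{-x_1-x_2},\qquad B^{-x_1-y_2},\qquad B^{-y_1-x_2},\qquad B^{-y_1-y_2}.$$

Then $\chi(n,t)\chi(n',t')=\chi(n+n',t+t')$. Let $\Gamma$ be the vector equal to $8K^3$ at the tag states and 1 elsewhere. The *family with base* $b$ is a set of $2J+1$ outcomes with probability vectors $b\chi(0,i)$, $-J\le i\le J$.

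The outcomes are listed in Table 1. The small positive rational numbers $\beta$ and $\zeta$ will be chosen below.

TABLE 1

*Outcomes of the two experiments. Only those of the starting move differ.*

| Outcomes | Probability vectors |
|---|---|
| Each move $d$ other than $d_0,d_1,d_2$ | $\beta\chi(d,0)$ |
| The exit move $d_j$, $j=1,2$ | $\beta\Gamma\chi(d_j,-j)$ |
| The starting move under $E_1$ (two outcomes) | $\beta\tau\chi(d_0,1)$ and $\beta\chi(d_0,3)$ |
| The starting move under $E_2$ (two outcomes) | $\beta\chi(d_0,0)$ and $\beta\tau\chi(d_0,2)$ |
| A *steering* family for each $(k_\theta)\in\{0,1,2,3\}^s$ | base $b_\theta=\beta2^{k_\theta}$ |
| An *excluding* family for each state $\psi$ | base $\beta\zeta$ at $\psi$, $2\beta$ at the other states of its hypothesis, and $\beta$ on the opposite hypothesis |
| The *main* family | base $K^{-J}/10$ on $\omega_1$; on $\omega_2$, chosen to make the total probability one |
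| The *last* outcome | $1/(16M)$ on $\omega_2$; on $\omega_1$, chosen to make the total probability one |

The identity

$$z^3+\tau z-\tau z^2-1=(z-1)(z-K)(z-K^{-1})\tag{4.1}$$

shows that, under every state, the starting move has the same total probability in both experiments. So the last two rows of the table are indeed common to $E_1$ and $E_2$.

Choose $\beta$ so small that, for every state and every $\zeta\le1$, the first six rows give each experiment total probability at most $1/8$. On $\omega_1$ the main family also has total probability at most $1/8$. Thus the last outcome has probability at least $3/4$ on $\omega_1$ and at most $1/4$ on $\omega_2$. On $\omega_2$ the base of the main family lies between $1/(4J+2)$ and $1/(2J+1)$. The steering outcomes distinguish every pair of states, so we have a finite problem.

We record two properties. First, for every base $b$ and each sign, some tag state $\sigma$ of that sign satisfies

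$$b_\sigma K^{J-2}\ge8M\max_{\varphi\in\omega_2}b_\varphi.\tag{4.2}$$

For the main family this follows from $2J+1>80K^6$. For the other families, one of the two tag states has $b_\sigma\ge\beta$, while $b_\varphi\le8\beta$.

The second property concerns the Kullback-Leibler numbers $I(\theta,\varphi,E)$. Let $\theta\ne\psi$ belong to the same hypothesis, and let $\varphi$ belong to the other. As $\zeta\to0$, the only unbounded terms in

$$I(\theta,\psi,E)-I(\theta,\varphi,E)=\sum_xf(x,\theta,E)\log\frac{f(x,\varphi,E)}{f(x,\psi,E)}$$

come from the families excluding $\psi$ and $\varphi$. With $Z_\theta=\sum_{|i|\le J}\chi_\theta(0,i)$, they contribute $2\beta Z_\theta\log(1/\zeta)+O(1)$ and $-\beta Z_\theta\log(1/\zeta)+O(1)$ respectively. We therefore fix $\zeta\le1$ so small that, for all such triples and both experiments,

$$I(\theta,\psi,E)>I(\theta,\varphi,E).\tag{4.3}$$

This completes the problem, which does not involve $c$. In Sections 5 and 6, $c$ is any real number with $0<c\le1/B$.

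**5. Characteristics of the Bayes procedures.** We first locate the stopping regions to within a constant factor. We then show that at certain weights the correct experiment is determined by the machine. Finally we show that such weights are reached from any positive prior at which sampling begins.

Call $w$ *undecided* if $6c<W_2/W_1<1/(6c)$.

LEMMA 2: *Accepting $H_1$ is optimal if $W_2\le cW_1$, and is not optimal if $W_2>6cW_1$. The same holds with the hypotheses interchanged. In particular, stopping is not optimal at undecided weights.*

PROOF: The first assertion follows from (2.2). For the second, repeat $E_1$, scoring $+1$ for the last outcome and $-1$ for any other. Accept $H_1$ when the total score reaches 1, and accept $H_2$ when it reaches $-L$, where $L=\lceil\log_3(1/c)\rceil$.

By the elementary formulas for a simple random walk, on $\omega_1$ we have $\mathcal E(N)\le2$ and $\alpha\le3^{-L}\le c$. On $\omega_2$ we have $\mathcal E(N)\le2L$ and $\alpha\le1/3$. Since $c\le1/B$ implies $2cL\le1/6$,

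$$V(w)\le3cW_1+W_2/2.$$

This is less than $W_2$ if $W_2>6cW_1$. Using the barriers $L$ and $-1$ gives the symmetric statement. ∎

Call a vector $u$ *standard* if $1\le cu_\theta<2$ on $\omega_1$ and $M\le u_\theta<2M$ on $\omega_2$. Fix any standard $u$, and write

$$w(n,t)=u\,\chi(n,t).$$

The coordinates of $w(n,t)$ in $\omega_2$ do not depend on $t$. Since there are tag states of both signs, $cW_1\ge1$ for all $n$ and $t$.

LEMMA 3: *Let $n$ be proper.*

(a) *At $w(n,t)$ we have $M\le W_2\le8M$, and $w(n,t)$ is undecided for $0\le t\le3$.*

(b) *If $d$ is a move and $n+d$ is not proper, then $V=W_2$ at $w(n+d,t)$ and at $\Gamma w(n+d,t)$, for every $t$.*

(c) *At $\Gamma w(n,t)$ we have $V=W_2$ if $t\ne0$, and $V<W_2$ if $t=0$.*

PROOF: (a) At a proper position $\min(x_i,y_i)=0$ for $i=1,2$. Hence the largest coordinate of $\chi(n,t)$ on $\omega_2$ is 1, which gives the bounds on $W_2$. For $0\le t\le3$ we also have $1\le cW_1\le2sK^3$. Thus $50c\le W_2/W_1\le8Mc\le1$.

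(b) At $n+d$ all coordinates, and both $y_i$, are at least $-1$. If some coordinate is $-1$, then $W_2\le8MB^2=B^3\le cW_1$. Otherwise a check place is occupied while its counter is positive. Then $\min(x_i,y_i)\ge1$ for some $i$, and $W_2\le8M/B=1\le cW_1$. Multiplication by $\Gamma$ increases $W_1$ and leaves $W_2$ unchanged. Now apply Lemma 2.

(c) If $t\ne0$, a tag state gives $cW_1\ge8K^4\ge W_2$. If $t=0$, then $6cW_1\le96sK^3<M\le W_2$. Again apply Lemma 2. ∎

LEMMA 4: *For a proper position $n$ and a family with base $b$, the sum*

$$S(t)=\sum_{i=-J}^JV(b\,w(n,t+i))$$

*has the same value for $t=0,1,2,3$.*

PROOF: If $|k|\ge J-2$, then (4.2) and Lemma 3(a) give $W_2\le cW_1$ at $b\,w(n,k)$. So $V$ equals $W_2$ there, and this does not depend on $k$. For $t=0,1,2$ it follows that

$$S(t+1)-S(t)=V(b\,w(n,t+1+J))-V(b\,w(n,t-J))=0.\qquad∎$$

Lemma 4 allows us to proceed without knowing $V$ in the continuation region. The unknown values merely change places in the sum.

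LEMMA 5: *Let $n^{(m)}$ be the position obtained from $n_0$ by $m$ loading cycles. If $m\in A_j$, then $E_j$ is the only optimal action at $w(n^{(m)},0)$.*

PROOF: For a function $\Phi$ of $t$, put

$$\Lambda\Phi=\Phi(3)+\tau\Phi(1)-\tau\Phi(2)-\Phi(0).$$

By (4.1), $\Lambda$ annihilates the functions $1$, $K^t$ and $K^{-t}$. Let $\Delta(n)=\Lambda V(w(n,\cdot))$. The experiments differ only in the starting move, so

$$Q(w(n^{(m)},0),E_1)-Q(w(n^{(m)},0),E_2)=\beta\Delta(n^{(m)}+d_0).\tag{5.1}$$

Stopping is excluded by Lemmas 2 and 3(a). It remains to find the sign of the right side.

Let $n$ be a proper position at an instruction or a check place, and let $0\le t\le3$. Stopping is not optimal at $w(n,t)$. The position $n+d_0$ is not proper, so by Lemma 3(b) the starting move contributes the same amount to $Q$ under both experiments. Hence

$$V(w(n,t))=c|w(n,t)|+\sum_xV(w(n,t)f_x),\tag{5.2}$$

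where we may use the outcomes of $E_1$ for all four values of $t$. We apply $\Lambda$ to the terms on the right.

* The cost $c|w(n,t)|$ is a linear combination of $1$, $K^t$ and $K^{-t}$.
* Each family contributes a constant, by Lemma 4.
* After the last outcome $W_2\le1/2$ and $cW_1\ge3/4$. So $V=W_2$ there, which is constant in $t$.
* Each move leading to a position which is not proper contributes a constant, by Lemma 3(b).

All these terms are annihilated. There remains only the one move which leads to a proper position $n'$. If $n$ is not at a halting instruction, this gives

$$\Delta(n)=\beta\Delta(n').\tag{5.3}$$

If $n$ is at $h_j$, the remaining term is $\beta V(\Gamma w(n',t-j))$. By Lemma 3(c) it is constant for $t\ne j$ and strictly smaller for $t=j$. The coefficient of $\Phi(1)$ in $\Lambda$ is positive and that of $\Phi(2)$ is negative. Thus $\Delta(n)<0$ at $h_1$ and $\Delta(n)>0$ at $h_2$.

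Applying (5.3) along the computation, we find that (5.1) is negative for $m\in A_1$ and positive for $m\in A_2$. ∎

LEMMA 6: *Suppose that a procedure is Bayes for a positive prior and takes an observation with positive probability. Then it has a possible history after which the current weights are proportional to $u\chi(n_0,0)$, for some standard $u$.*

PROOF: We use only steering outcomes with $i=0$. They occur under both experiments, and apart from a common factor they multiply each weight by any desired one of $1,2,4,8$.

Since sampling is optimal at the prior, (2.1) gives $c\le W_2/W_1\le1/c$. Let the first outcome multiply the weights of the lighter hypothesis by 8. The resulting vector $w$ is undecided.

Choose integers $k_\theta$ so that $u_\theta=2^{k_\theta}w_\theta/\chi_\theta(n_0,0)$ is standard. Adding one large integer to all the $k_\theta$ changes the target only by a common factor. It therefore suffices to double each weight a prescribed nonnegative number of times.

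Perform these doublings one at a time. As long as both hypotheses have doublings outstanding, choose one in the lighter hypothesis. Then $W_2/W_1$ either moves toward 1 or lands in $[1/2,2]$, so the weights remain undecided. When only one hypothesis has doublings outstanding, the ratio moves monotonically to its final value, which is undecided by Lemma 3(a). By Lemma 2 the procedure continues at every intermediate stage, so these outcomes occur in a possible history. ∎

Combining Lemmas 5 and 6 we obtain

THEOREM 3: *In the problem of Section 4, let $0<c\le1/B$ and let the prior be any positive probability vector. No Bayes procedure which takes an observation with positive probability is computable. In particular, if the prior is undecided, no Bayes procedure is computable.*

PROOF: Suppose that such a procedure is computable. Fix the finite history supplied by Lemma 6, which does not depend on $m$. Given $m$, extend it by $2m$ steps. At each step find an action which the procedure uses with positive probability. By Lemmas 2 and 3(a) it is an experiment. Append this experiment, with the next loading move as its outcome.

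The resulting history is possible, and its weights are proportional to $w(n^{(m)},0)$. Find once more an experiment $E_j$ which has positive probability, and answer $j$. This algorithm terminates for every $m$, and by Lemma 5 it separates $A_1$ and $A_2$. This is a contradiction. ∎

**6. Inadmissibility of the computable procedures.** We now state the main result, in which no prior appears.

THEOREM 4: *For the problem of Section 4 there is an $\alpha_0>0$ such that the following holds whenever $0<c\le1/B$. If a computable procedure has $\alpha(\theta)<\alpha_0$ for all $\theta$, then another computable procedure, with bounded sample size, has strictly smaller risk for every $\theta$.*

*Consequently no admissible procedure with all error probabilities below $\alpha_0$ is computable. For all sufficiently small $c$, no minimax procedure is computable.*

Theorem 3 leaves open the procedures which are Bayes for a prior that ignores some state. The next lemma shows that they have large errors. The reason is (4.3): when the true state is ignored, the data tend to favor the wrong hypothesis.

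LEMMA 7: *There is an $\alpha_0>0$, independent of $c\le1/B$, with the following property. If a Bayes procedure has $\alpha(\theta)<\alpha_0$ for all $\theta$, then it takes an observation with probability at least $1/2$, and its prior is positive.*

PROOF: For a triple $\theta,\psi,\varphi$ as in (4.3), the function

$$\kappa\mapsto\sum_xf(x,\theta,E)\left[\frac{f(x,\psi,E)}{f(x,\varphi,E)}\right]^\kappa\tag{6.1}$$

equals 1 at $\kappa=0$ and has a negative derivative there. Fix $\kappa>0$ for which (6.1) is at most 1 for all such triples and both experiments. Choose an integer $k\ge1$ with $s(6s/8^k)^\kappa\le1/2$, and put $\alpha_0=\beta^k/4$.

Each of the two immediate decisions is an error under some state, and so has probability less than $1/4$. Hence the procedure samples with probability at least $1/2$. As in Lemma 6, its prior satisfies $c\le W_2/W_1\le1/c$.

Suppose that a state $\theta$ has prior probability zero. We take $\theta\in\omega_1$, the other case being symmetric, and compute probabilities under $\theta$. Consider the steering outcome which multiplies the weights of $\omega_2$ by 8 relative to those of $\omega_1$. With probability at least $\beta^k/2$, sampling begins and each of the first $k$ observations, so far as they are taken, has this outcome. After each of them $W_2\ge8cW_1$, so by Lemma 2 the procedure does not accept $H_1$ at these stages. Either it makes an error, or it arrives at weights with $W_2\ge8^kcW_1$.

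In the latter case, let $\varphi$ be a state of largest weight in $\omega_2$. For each state $\psi$, let $L_\psi$ be the likelihood of the subsequent observations. At any later stage the weight of $\omega_2$ is at least $W_2L_\varphi/s$. The weight of $\omega_1$ is at most $W_1\max L_\psi$, where the maximum is over $\psi\in\omega_1$ with $\psi\ne\theta$. By Lemma 2, the procedure can accept $H_1$ only if

$$L_\psi/L_\varphi\ge8^k/(6s)\quad\text{for some such }\psi.\tag{6.2}$$

By the choice of $\kappa$, each $(L_\psi/L_\varphi)^\kappa$ is a nonnegative supermartingale under $\theta$ starting at 1, however the experiments are selected. By the maximal inequality, the probability that (6.2) ever occurs is at most $s(6s/8^k)^\kappa\le1/2$. The procedure terminates with probability one, since its risk is finite. Therefore $\alpha(\theta)\ge\beta^k/4=\alpha_0$, a contradiction. ∎

We can now prove Theorem 4. Let $R$ be the risk vector of a computable procedure whose errors are all below $\alpha_0$, and suppose that no procedure has smaller risk for every $\theta$. The set of all risk vectors is convex, and it is disjoint from the open convex set $\{R':R'(\theta)<R(\theta)\text{ for all }\theta\}$. A hyperplane separating these sets has a nonnegative normal. After normalization, this is a prior for which the procedure is Bayes. By Lemma 7 the prior is positive and the procedure samples with positive probability. This contradicts Theorem 3.

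Hence some procedure has smaller risk for every $\theta$. Truncating it at $n$ observations raises its risk by at most $P_\theta\{N>n\}$, so the strict inequalities persist for large $n$. They also persist when its finitely many action probabilities are replaced by nearby rational probabilities. The resulting procedure is a finite table, and so is computable.

Finally, a minimax procedure has maximum risk $O(-c\log c)$, so its errors are below $\alpha_0$ for small $c$. It cannot be improved for every $\theta$, and therefore it is not computable. ∎

**7. Miscellaneous remarks.**

1. Admissible procedures with small errors do exist in our problem. For small $c$, any Bayes procedure for the uniform prior is one. Its risks can be approximated as closely as desired by computable procedures, as at the end of Section 6. But any computable procedure with maximum risk below $\alpha_0$ begins an infinite sequence of computable procedures, each better than the last under every state of nature.

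2. If the machine does not halt on $m$, then (5.3) and the boundedness of $\Delta$ show that (5.1) is zero for every standard $u$. Thus the two experiments are exactly tied on a set of weights with nonempty interior. This is where the argument of Theorem 1 breaks down. Stopping and continuing always have different risk vectors, but two ways of continuing need not.

3. The construction applies to any two-counter machine. For example, let $A_1$ and $A_2$ encode the provable and the refutable sentences of Peano arithmetic. Any admissible procedure as in Theorem 4, consulted on suitable histories, then returns a verdict on every sentence, and accepts all the provable ones while rejecting all the refutable ones.

4. The corollary of Section 3 does not conflict with the optimality of the Gittins index rule [5]. The index of the unknown arm can be approximated to any accuracy. To follow the rule one must also compare it with the index of the known arm, and this is the step which no algorithm can always perform.

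5. Theorems 3 and 4 require no adjustment of the prior or the cost, but they do use exact relations among the probabilities in Table 1. We make no claim about perturbations of that table. The numbers of states and outcomes are also large. Whether similar results hold for two experiments with only two outcomes each, as in Chernoff's comparison of two drugs, is not settled here.
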